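# POINTWISE CONSTRAINTS ON THE GRADIENT OF THE STATE BEYOND THE DINI CONDITION: COLLAPSE OF THE FEASIBLE SET AND LOSS OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed control of $-\operatorname{div}(a\nabla y)=u$ in dimension $d\ge2$ is considered under pointwise bounds on $u$ and $\nabla y$. The multiplier theory of Hintermüller and Kunisch extends to Dini continuous coefficients and boundary normals, and it is shown that neither condition can be replaced by any concave non-Dini modulus. For a Baire generic positive scalar coefficient in the closure of the smooth functions with respect to such a modulus, no nonconstant Lipschitz function solves the equation on any subdomain, even if $u$ may be an arbitrary measure. The feasible set then consists of the origin alone. For a nonzero target no multipliers exist, and on $C^1$ domains the Moreau–Yosida controls converge more slowly than any negative power of the penalty parameter. For the Laplacian, an explicit domain whose normal has the given modulus is constructed on which every Lipschitz state with an $L^r$ control, $r>d$, satisfies $\nabla y=0$ on the entire boundary.

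**Key words.** Baire category, Dini condition, gradient constraints, Lagrange multipliers, Moreau–Yosida regularization, PDE-constrained optimization

**AMS subject classifications.** 35B65, 35J25, 49K20, 49M37

## 1. Introduction

The existence of Lagrange multipliers for elliptic control problems with a constraint $|\nabla y|\le\psi$ goes back to Casas and Fernández [2]. Hintermüller and Kunisch [8] placed this constraint, together with bounds on the control, in a general framework based on Moreau–Yosida regularization. Rates for this regularization were later derived in [9, 15]. The framework of [8] requires the control-to-gradient map to be compact with values in the continuous functions. In [8, Example 2] this is verified for Lipschitz coefficients and a $C^{1,1}$ boundary. For nonsmooth polygonal and polyhedral domains, where the requirement fails at corners and edges, Wollner [14] showed that optimality conditions can nevertheless be derived.

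On the side of elliptic regularity, Dini continuity of the coefficients and of the normal is known to yield continuous gradients; see [4]. Without it, a gradient may blow up at a boundary point [13] or at an interior point. The closest result to ours is that of Jin, Maz'ya, and Van Schaftingen [10], who constructed a continuous coefficient matrix admitting a non-Lipschitz solution; sharp growth estimates at a point are given in [11]. Their matrix is smooth away from one point. Every test function supported away from that point is therefore a Lipschitz state with a smooth control, and a gradient constraint still leaves a large feasible set. In view of [14], one might expect the optimality system to survive for rough data.

In this paper we show that it does not, and that all nonzero feasible states may disappear. Let $d\ge2$ and let $\omega$ be any concave modulus of continuity that violates the Dini condition.

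- For a generic positive scalar $a$ in the closure of the smooth functions in $C^\omega$, a locally Lipschitz function on a subdomain is constant as soon as $\operatorname{div}(a\nabla y)$ is a measure or lies in $H^{-\sigma}_{\rm loc}$ for some $\sigma<1$ (Theorem 3.1). The range of $\sigma$ is optimal.
- For these coefficients and any nonzero target, the control problem has no multipliers, although its solution satisfies all inequality constraints strictly. On $C^1$ domains the regularized controls converge at no algebraic rate. Moreover, the optimal control depends discontinuously on the coefficient in the $C^\omega$ norm, even among smooth coefficients (Theorem 4.1).
- For the Laplacian on an explicit $C^{1,\omega}$ domain and controls in $L^r$, $r>d$, any gradient bound imposes the additional boundary condition $\nabla y=0$. Multipliers again fail to exist for suitable constant data (Theorem 5.1).

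The positive result in the Dini case (Proposition 2.1) is a direct combination of [4] and [8]. Together, these statements give the exact range of [8, Example 2] among classes defined by a concave modulus of continuity. Individual non-Dini coefficients, such as those of Dini mean oscillation [4], may of course be well behaved.

Several ingredients come from elsewhere. Our building block is the one in the classical example of a function with continuous Laplacian and unbounded Hessian [7, Problem 4.9]. We distribute it over a Cantor-type set of dimension close to $d$ and follow all states simultaneously by a Campanato-type iteration. Concentration of gradients by isotropic microstructure appears, for discontinuous coefficients, in [5]. For the use of Baire's theorem in counterexamples see [6]. A dense set of singular points was used to rule out nonconstant $C^1$ harmonic functions on singular spaces in [3].

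Section 2 introduces the problem and treats the Dini case. Section 3 contains the construction of the coefficients, and section 4 its consequences for the control problem. Section 5 deals with the boundary. An auxiliary embedding is proved in the appendix.

## 2. Problem setting and first-order optimality under the Dini condition

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain, let $a\in C(\bar\Omega)$ be positive, and define $A:H^1_0(\Omega)\to H^{-1}(\Omega)$ by $Ay=-\operatorname{div}(a\nabla y)$. For $y_d\in L^2(\Omega)$ and constants $\alpha,\varphi,\psi>0$ we consider

$$
\text{(P)}\qquad
\begin{cases}
\text{minimize } J(y,u)=\frac12|y-y_d|_{L^2}^2+\frac\alpha2|u|_{L^2}^2\\
\text{subject to } Ay=u,\quad |u|\le\varphi,\quad|\nabla y|\le\psi\ \text{ a.e. in }\Omega .
\end{cases}
$$

In the regularized problem $(\mathrm P_\gamma)$, $\gamma>0$, the last constraint is dropped and $J$ is replaced by

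$$J_\gamma(y,u)=J(y,u)+\tfrac\gamma2\,|(|\nabla y|-\psi)^+|_{L^2}^2 .$$

The pair $(0,0)$ is feasible and satisfies both inequalities strictly. By the direct method and strict convexity, (P) and $(\mathrm P_\gamma)$ have unique solutions $(y^*,u^*)$ and $(y_\gamma,u_\gamma)$. Since the penalty is differentiable on $H_0^1(\Omega)$, there are $p_\gamma\in H^1_0(\Omega)$ and $\mu_\gamma\in L^2(\Omega)$ with

$$
(\mathrm{OS}_\gamma)\qquad
\begin{cases}
Ap_\gamma-\operatorname{div}(\lambda_\gamma\nabla y_\gamma)=y_d-y_\gamma,\qquad \lambda_\gamma=\gamma\,(1-\psi/|\nabla y_\gamma|)^+,\\
\alpha u_\gamma-p_\gamma+\mu_\gamma=0,\qquad \mu_\gamma u_\gamma=\varphi|\mu_\gamma| ,
\end{cases}
$$

where $\lambda_\gamma=0$ on $\{\nabla y_\gamma=0\}$.

Fix $r\in(d,\infty)$, with conjugate exponent $r'$, and let $W=A^{-1}L^r(\Omega)$ carry the norm $|Ay|_{L^r}$. We say that (P) *admits multipliers* if $y^*\in C^1(\bar\Omega)$ and there are $p,\mu\in L^{r'}(\Omega)$ and a finite measure $\lambda\ge0$ on $\bar\Omega$ such that

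$$
(\mathrm{OS})\qquad
\begin{cases}
(p,Av)+\int_{\bar\Omega}\nabla y^*\cdot\nabla v\,d\lambda=(y_d-y^*,v)\quad\text{for all }v\in W,\\
\alpha u^*-p+\mu=0,\qquad\mu u^*=\varphi|\mu|,\qquad\operatorname{supp}\lambda\subset\{|\nabla y^*|=\psi\}.
\end{cases}
$$

In all our counterexamples $y^*\in C^1(\bar\Omega)$ and the active set is empty. Then $\lambda=0$, so the meaning of the integral for discontinuous $\nabla v$ plays no role. By the symmetry of $A$, the first equation then reads

$$p=A^{-1}(y_d-y^*).\tag{2.1}$$

For (P), the hypotheses of [8] take the following form.

- (H1) A feasible point exists.
- (H2) $A:W\to L^r(\Omega)$ is a homeomorphism.
- (H3) $\nabla:W\to C(\bar\Omega)^d$ is compact.
- (H4) The map $(y,u)\mapsto Ay-u$ sends some bounded set of pairs in $W\times L^r(\Omega)$ that obey both pointwise bounds onto a neighborhood of $0$ in $L^r(\Omega)$.

Under (H1)–(H4), [8, Theorem 2.1] states that $y_\gamma\to y^*$ in $W$ and that a subsequence of $(p_\gamma,\mu_\gamma,\lambda_\gamma)$ converges weakly\* to a solution of the equations in (OS). The support condition follows because $\nabla y_\gamma\to\nabla y^*$ uniformly.

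By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It is *Dini* if $\int_0^1\omega(t)\,t^{-1}dt<\infty$.

**PROPOSITION 2.1.** *Let $\partial\Omega$ be of class $C^1$, and let $a$ and the unit normal have a Dini modulus of continuity. Then* (H1)–(H4) *hold, and* (P) *admits multipliers for all $y_d,\alpha,\varphi,\psi$.*

*Proof.* (H1) and (H2) are clear. Fix $0<\beta<1-d/r$. Under the present assumptions, [4, Theorem 1.8] gives $A^{-1}\operatorname{div}g\in C^1(\bar\Omega)$ for every $g\in C^{0,\beta}(\bar\Omega)^d$. This map is bounded by the closed graph theorem. Taking for $g$ the gradient of the Newtonian potential of $u$ defines a bounded map from $L^r(\Omega)$ into $C^{0,1-d/r}(\bar\Omega)^d$, hence a compact map into $C^{0,\beta}(\bar\Omega)^d$. This proves (H3). The pairs $(A^{-1}f,0)$, with $f$ in a small ball of $L^r(\Omega)$, yield (H4). $\square$

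## 3. Coefficients without nonconstant Lipschitz states

Let $X_\omega$ be the closure of $C^\infty(\mathbb R^d)|_{\bar\Omega}$ in the norm

$$|a|_\omega=\sup|a|+\sup_{x\ne z}\frac{|a(x)-a(z)|}{\omega(|x-z|)} .$$

This norm is submultiplicative. The positive functions form an open subset $X_\omega^+$, which is therefore a Baire space.

All cubes are open and parallel to the axes, and $\frac12Q$ is the cube concentric with $Q$ of half the side length. We write $\langle f\rangle_E$ for the mean of $f$ over $E$, and $\|f\|_E=\langle|f|^2\rangle_E^{1/2}$. Given a cube $K$ of side $\ell$, a field $F\in L^2(K)^d$, and $s\in(0,1)$, let $[F]_s\in[0,\infty]$ be the least $M$ such that

$$\Big|\int_KF\cdot\nabla v\Big|\le M\,|v|_{L^2}^s\,|\nabla v|_{L^2}^{1-s}\qquad\text{for all }v\in H_0^1(K).\tag{3.1}$$

Poincaré's inequality $|v|_{L^2}\le\ell|\nabla v|_{L^2}$ gives $[F]_{s'}\le\max(1,\ell)[F]_s$ for $s'\le s$.

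### 3.1. A cascade of perturbations

Let $Q_0=(-\frac12,\frac12)^d$, and fix $\Phi\in C_c^\infty(Q_0)$ with $\Phi(x)=\frac12(x_2^2-x_1^2)$ on $\frac12Q_0$. Thus

$$\Delta\Phi=0,\qquad D^2\Phi=-S\quad\text{on }\tfrac12Q_0,\qquad S:=\operatorname{diag}(1,-1,0,\dots,0).$$

For a cube $Q$ with center $z$ and side $t$ put $\Phi_Q(x)=t^2\Phi((x-z)/t)$.

To motivate this choice, note that $x_1-\delta\,\partial_1\Phi$ solves the homogeneous equation with coefficient $1+\delta\Delta\Phi$ up to $O(\delta^2)$. On $\frac12Q_0$ its slope is $1+\delta$, while the coefficient there is still $1$. The amplification can thus be repeated inside $\frac12Q_0$ without the perturbations of the coefficient adding up.

Fix a cube $K$ of side $\ell$, an even integer $N$, integers $1\le m<n$, and numbers $\delta_m\ge\dots\ge\delta_{n-1}>0$. Set $\ell_k=\ell N^{-k}$. Let $\mathcal G_m$ be the partition of $K$ into cubes of side $\ell_m$. Obtain $\mathcal G_{k+1}$ by partitioning each $\frac12Q$, $Q\in\mathcal G_k$, into $(N/2)^d$ cubes of side $\ell_{k+1}$. The union $E_k$ of the cubes in $\mathcal G_k$ has measure $2^{-d(k-m)}|K|$. Define

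$$\Psi_k=\sum_{j=k}^{n-1}\delta_j\sum_{Q\in\mathcal G_j}\Phi_Q,\qquad H_k=D^2\Psi_k,\qquad b=\Delta\Psi_m\in C_c^\infty(K),$$

with $\Psi_n=0$. In sections 3.1 and 3.2 the constants $C$ and $C_0$ depend only on $d$ and $\Phi$. In particular, they do not depend on $N$.

**LEMMA 3.1.** *For $m\le k<n$ and $Q\in\mathcal G_k$ the following hold:*

(i) *$b=\Delta\Psi_k$ and $|b|\le C\delta_k$ on $E_k$;*

(ii) *$H_k=-\delta_kS+H_{k+1}$ on $E_{k+1}$;*

(iii) *$\langle H_k\rangle_Q=0$ and $\|H_k\|_Q\le C\delta_k$;*

(iv) *$|b|_\omega\le C\delta_m+C\max_j\delta_j/\omega(\ell_j)$.*

*Proof.* The function $\Delta\Phi_Q$ vanishes outside $Q\setminus\frac12Q$, and these sets are pairwise disjoint as $Q$ runs through all generations. This gives (i). Assertion (ii) holds by the choice of $\Phi$.

The restriction of $\Psi_k$ to $Q$ has compact support, so $H_k$ has mean zero on $Q$. For $j\ge k$ the set $E_j$ occupies the fraction $2^{-d(j-k)}$ of $Q$. Hence $\|H_k\|_Q\le C\sum_{j\ge k}\delta_j2^{-d(j-k)/2}\le C\delta_k$.

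Finally, for $Q\in\mathcal G_j$, monotonicity and concavity of $\omega$ give

$$|\Delta\Phi_Q(x)-\Delta\Phi_Q(z)|\le C\min\Big(1,\frac{|x-z|}{\ell_j}\Big)\le C\,\frac{\omega(|x-z|)}{\omega(\ell_j)} .$$

At most two of the functions $\Delta\Phi_Q$ are nonzero at $x$ or $z$, and (iv) follows. $\square$

### 3.2. Amplification of the gradient of an arbitrary state

Suppose that

$$y\in W^{1,\infty}(K),\qquad|\nabla y|\le1,\qquad[(1+b)\nabla y]_s\le M.\tag{3.2}$$

Let $\Pi_k$ replace a function on $E_k$ by its means over the cubes of $\mathcal G_k$. For $m\le k\le n$ we set

$$\xi_k=\Pi_k\nabla y,\qquad R_k=\nabla y-\xi_k+H_k\xi_k,\qquad e_k=\|R_k\|_{E_k},\qquad g_k=\langle\partial_1y\rangle_{E_k}.$$

Note that $|\xi_k|\le1$ and $|g_k|\le1$.

**LEMMA 3.2.** *If* (3.2) *holds, then for $m\le k<n$*

$$|g_{k+1}-(1+\delta_k)g_k|\le2^{d/2}e_k,\tag{3.3}$$

$$e_{k+1}\le C_0(N^{-1}+\delta_k)\,e_k+C_0\delta_k^2+C_0M\ell_k^s\,|E_k|^{-1/2}.\tag{3.4}$$

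*Proof.* By Lemma 3.1(ii),

$$\nabla y=(I+\delta_kS)\xi_k-H_{k+1}\xi_k+R_k\quad\text{on }E_{k+1}.$$

On each cube of $\mathcal G_{k+1}$ the vector $\xi_k$ is constant and $H_{k+1}$ has mean zero. Consequently

$$\xi_{k+1}=(I+\delta_kS)\xi_k+\Pi_{k+1}R_k,\tag{3.5}$$

$$R_{k+1}=(I-\Pi_{k+1})R_k+H_{k+1}(\xi_{k+1}-\xi_k).\tag{3.6}$$

The set $E_{k+1}$ occupies the same fraction $2^{-d}$ of every cube of $\mathcal G_k$. Therefore $\langle\xi_k\rangle_{E_{k+1}}=\langle\nabla y\rangle_{E_k}$, and $\|f\|_{E_{k+1}}\le2^{d/2}\|f\|_{E_k}$ for every $f$. Averaging the first component of (3.5) over $E_{k+1}$ gives (3.3). From (3.5) and Lemma 3.1(iii), applied cube by cube, we also get

$$\|H_{k+1}(\xi_{k+1}-\xi_k)\|_{E_{k+1}}\le C\delta_k(\delta_k+e_k).\tag{3.7}$$

It remains to estimate the first term in (3.6). On $Q\in\mathcal G_k$ the field $R_k$ is the gradient of $y-\xi_k\cdot x+\xi_k\cdot\nabla\Psi_k$. It therefore has an $L^2(Q)$-orthogonal decomposition $R_k=\nabla h+\nabla v$, with $h$ harmonic in $Q$ and $v\in H_0^1(Q)$. Lemma 3.1(i) gives $\operatorname{div}(H_k\xi_k)=\xi_k\cdot\nabla\Delta\Psi_k=\operatorname{div}(b\,\xi_k)$ in $Q$. Hence

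$$\int_Q|\nabla v|^2=\int_QR_k\cdot\nabla v=\int_Q(1+b)\nabla y\cdot\nabla v-\int_Qb\,(\nabla y-\xi_k)\cdot\nabla v .$$

The functions $v$ on the different cubes, extended by zero, form one function $v\in H_0^1(K)$ with $|v|_{L^2}\le\ell_k|\nabla v|_{L^2}$. We sum over $Q$ and use (3.1), the bound $|b|\le C\delta_k$, and $\|\nabla y-\xi_k\|_{E_k}\le e_k+C\delta_k$. The result is

$$\|\nabla v\|_{E_k}\le M\ell_k^s|E_k|^{-1/2}+C\delta_k(e_k+\delta_k).\tag{3.8}$$

The interior estimate for harmonic functions yields $|D^2h|\le C\ell_k^{-1}\|R_k\|_Q$ on $\frac12Q$. So $\nabla h$ oscillates by at most $CN^{-1}\|R_k\|_Q$ on each cube of $\mathcal G_{k+1}$ contained in $Q$, and

$$\|(I-\Pi_{k+1})R_k\|_{E_{k+1}}\le CN^{-1}e_k+2^{d/2}\|\nabla v\|_{E_k}.$$

Together with (3.6)–(3.8), this proves (3.4). $\square$

The gain in (3.3) is linear in $\delta_k$, whereas the error it creates in (3.4) is quadratic. We now exploit this difference.

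**PROPOSITION 3.1.** *Let $\omega$ be a non-Dini modulus, $K$ a cube, $i\in\{1,\dots,d\}$, and $s\in(0,1)$. There are $b_m\in C_c^\infty(K)$ with $|b_m|_\omega\to0$ such that*

$$\langle\partial_iy_m\rangle_K\to0$$

*for every sequence $y_m\in W^{1,\infty}(K)$ with $|\nabla y_m|\le1$ and $M:=\sup_m[(1+b_m)\nabla y_m]_s<\infty$.*

*Proof.* We may take $i=1$. Fix an even $N\ge4C_0$ with $N^s\ge2^{1+d/2}$, and put $\theta_k=\min(\omega(\ell_k),1/k)$. Since $\int_{\ell_{k+1}}^{\ell_k}\omega(t)t^{-1}dt\le\omega(\ell_k)\log N$, the series $\sum\omega(\ell_k)$ diverges. So does $\sum\theta_k$. Indeed, either $\theta_k=\omega(\ell_k)$ for all large $k$, or $\theta_k=1/k$ for infinitely many $k$, and for each such $k$ monotonicity gives $\sum_{k/2<j\le k}\theta_j\ge\frac12$.

Given $m$, let $\delta_k=\theta_k/m$ and choose $n=n(m)$ with $\sum_{k=m}^{n-1}\delta_k\ge m$. Let $b_m$ be the resulting function $b$. Then $\sum\delta_k^2\le2m^{-2}$, and $|b_m|_\omega\le C/m$ by Lemma 3.1(iv).

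Apply Lemma 3.2 to $y_m$ for $m\ge4C_0$. By the choice of $N$, (3.4) becomes

$$e_{k+1}\le\tfrac12e_k+C_0\delta_k^2+C_0M\ell_m^s|K|^{-1/2}\,2^{m-k}.$$

Summation gives

$$\sum_{k=m}^ne_k\le2e_m+4C_0m^{-2}+4C_0M\ell_m^s|K|^{-1/2}.\tag{3.9}$$

By (3.3), $|g_k|\le(1+\delta_k)^{-1}|g_{k+1}|+2^{d/2}e_k$. Since $|g_n|\le1$ and $\prod(1+\delta_k)\ge m$, we obtain

$$|\langle\partial_1y_m\rangle_K|=|g_m|\le\frac1m+2^{d/2}\sum_{k=m}^{n}e_k.\tag{3.10}$$

Moreover $e_m\le\|(I-\Pi_m)\nabla y_m\|_K+C/m$, where $\Pi_m$ averages over the full partition of $K$ with mesh $\ell_m$. These projections converge strongly to the identity in $L^2(K)$, and hence uniformly on compact sets. In view of (3.9) and (3.10), it therefore suffices to show that $\{\nabla y_m\}$ is relatively compact in $L^2(K)^d$.

Normalize $\langle y_m\rangle_K=0$. Any subsequence has a further subsequence that converges uniformly, and weakly in $H^1(K)$, to some $y$. Let $0\le\zeta\in C_c^\infty(K)$ and $v_m=\zeta(y_m-y)$. Then $v_m\to0$ in $L^2$ and $\nabla v_m$ is bounded, so (3.1) gives $\int(1+b_m)\nabla y_m\cdot\nabla v_m\to0$. As $b_m\to0$ and $y_m\to y$ uniformly, it follows that $\int\zeta\,\nabla y_m\cdot\nabla(y_m-y)\to0$. By weak convergence, $\int\zeta|\nabla(y_m-y)|^2\to0$. Since $\zeta$ is arbitrary and the gradients are uniformly bounded, $\nabla y_m\to\nabla y$ in $L^2(K)^d$. $\square$

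### 3.3. The generic coefficient

We can now prove the main result.

**THEOREM 3.1.** *Let $d\ge2$ and let $\omega$ be a non-Dini modulus. There is a dense $G_\delta$ set $\mathcal R\subset X_\omega^+$ such that every $a\in\mathcal R$ has the following property. If $U\subset\Omega$ is open and connected, $y\in W^{1,\infty}_{\rm loc}(U)$, and $\operatorname{div}(a\nabla y)$ is a Radon measure on $U$ or belongs to $H^{-\sigma}_{\rm loc}(U)$ for some $\sigma<1$, then $y$ is constant.*

*Proof.* Let $K$ be a cube with rational vertices and $\bar K\subset\Omega$, let $i\in\{1,\dots,d\}$, and let $j\ge2$ be an integer. Denote by $\mathcal F(K,i,j)$ the set of $a\in X^+_\omega$ for which some $y\in W^{1,\infty}(K)$ satisfies

$$|\nabla y|\le1,\qquad[a\nabla y]_{1/j}\le j,\qquad|\langle\partial_iy\rangle_K|\ge1/j.\tag{3.11}$$

These conditions are preserved under uniform convergence of $a$ combined with weak\* convergence of $\nabla y$. By weak\* compactness, $\mathcal F(K,i,j)$ is closed in $X_\omega^+$.

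Suppose that it has an interior point. Then it has a smooth interior point $a_0$. With $b_m$ from Proposition 3.1 for $s=1/j$, it contains $a_m=a_0(1+b_m)$ for all large $m$. Let $y_m$ satisfy (3.11) for $a_m$. For $v\in H^1_0(K)$ we have

$$\int_K(1+b_m)\nabla y_m\cdot\nabla v=\int_Ka_m\nabla y_m\cdot\nabla\frac v{a_0}+\int_K(1+b_m)\,v\,\nabla y_m\cdot\frac{\nabla a_0}{a_0}.$$

By (3.11) and Poincaré's inequality, $[(1+b_m)\nabla y_m]_{1/j}$ is bounded in $m$. Proposition 3.1 now contradicts the last condition in (3.11). So each $\mathcal F(K,i,j)$ is nowhere dense, and the complement $\mathcal R$ of their countable union is a dense $G_\delta$ set.

Let $a\in\mathcal R$, and let $y$ be as in the statement but not constant. By Proposition A.1 we may assume that $\operatorname{div}(a\nabla y)\in H_{\rm loc}^{-\sigma}(U)$ with $0<\sigma<1$. There are a rational cube $K$ with $\bar K\subset U$ and an index $i$ such that $\langle\partial_iy\rangle_K\ne0$. After multiplying $y$ by a constant, $|\nabla y|\le1$ on $K$. For $v\in C_c^\infty(K)$, interpolation and Poincaré's inequality give

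$$\Big|\int_Ka\nabla y\cdot\nabla v\Big|\le C|v|_{H^\sigma(\mathbb R^d)}\le C|v|_{L^2}^{1-\sigma}|\nabla v|_{L^2}^{\sigma}.$$

Thus $[a\nabla y]_{1-\sigma}<\infty$, and (3.11) holds for large $j$. This contradicts $a\in\mathcal R$. $\square$

*Remark 3.1.* The statement fails for every coefficient if $\sigma=1$, because $a\nabla y\in L^2_{\rm loc}$ for all Lipschitz $y$. It fails for $d=1$, where one may take $y'=1/a$. It fails for Dini moduli by Proposition 2.1 applied on a ball. Since nonnegative distributions are measures, the theorem also shows that for $a\in\mathcal R$ every locally Lipschitz subsolution or supersolution is locally constant.

## 4. Consequences for the multipliers and the Moreau–Yosida path

We return to (P) and indicate the dependence on the coefficient where necessary.

**THEOREM 4.1.** *Let $\omega$ and $\mathcal R$ be as in Theorem 3.1, and fix $\alpha,\varphi,\psi>0$ and $y_d\ne0$.*

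(i) *For $a\in\mathcal R$, the only feasible point of* (P) *is $(0,0)$, and* (P) *does not admit multipliers. Nevertheless, $(y_\gamma,u_\gamma)\to0$ in $H_0^1\times L^2$, and $p_\gamma$, $\mu_\gamma$, $\lambda_\gamma$, $\lambda_\gamma\nabla y_\gamma$ all tend to $0$ in $L^1$ as $\gamma\to\infty$.*

(ii) *If $a\in\mathcal R$ and $\partial\Omega$ is of class $C^1$, then $\gamma^\varepsilon|u_\gamma-u^*|_{L^2}\to\infty$ for every $\varepsilon>0$.*

(iii) *For every positive function $\rho$ with $\rho(\gamma)\to0$ as $\gamma\to\infty$, there is a dense $G_\delta$ subset of $X_\omega^+$ on which*

$$\limsup_{\gamma\to\infty}\frac{|u_\gamma-u^*|_{L^2}}{\rho(\gamma)}=\infty .$$

(iv) *For every smooth $a_0\in X^+_\omega$ one has $u^*(a_0)\ne0$, but there are smooth $a_j\in X^+_\omega$ with $|a_j-a_0|_\omega\to0$ and $u^*(a_j)\to0$ in $L^2$.*

*Proof.* We shall use the inequality

$$J(0,0)-J(y,u)\le(y_d,y)-\tfrac\alpha2|u|^2_{L^2}.\tag{4.1}$$

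(i) A feasible state is constant by Theorem 3.1, and hence zero. The active set is thus empty. If (OS) held, we would get $\mu=0$ and $p=0$, and then $y_d=0$ by (2.1), a contradiction.

Since $J_\gamma(y_\gamma,u_\gamma)\le J(0,0)$, every weak accumulation point of $(y_\gamma,u_\gamma)$ in $H^1_0\times L^2$ is feasible. So $y_\gamma\rightharpoonup0$. Then (4.1) gives $u_\gamma\to0$ in $L^2$, and therefore $y_\gamma\to0$ in $H^1_0$. Testing the adjoint equation in $(\mathrm{OS}_\gamma)$ with $y_\gamma$ yields

$$\alpha|u_\gamma|_{L^2}^2+\varphi|\mu_\gamma|_{L^1}+\int_\Omega\lambda_\gamma|\nabla y_\gamma|^2=(y_d-y_\gamma,y_\gamma)\to0 .$$

As $p_\gamma=\alpha u_\gamma+\mu_\gamma$, and $|\nabla y_\gamma|>\psi$ wherever $\lambda_\gamma\neq0$, the remaining limits follow.

(ii) Put $V_\gamma(a)=J(0,0)-J_\gamma(y_\gamma,u_\gamma)$. By (4.1),

$$V_\gamma(a)\le C|u_\gamma|_{L^2},\tag{4.2}$$

with $C$ independent of $\gamma$. Let $u_0=\varphi\operatorname{sign}(A^{-1}y_d)$ and $y_0=A^{-1}u_0$, so that $c:=(y_d,y_0)>0$. For continuous coefficients on a $C^1$ domain, $A^{-1}$ maps $W^{-1,q}$ into $W_0^{1,q}$ for every $q\in(2,\infty)$; see [1]. We compare with $(ty_0,tu_0)$, $0<t\le1$, and use $((\tau-\psi)^+)^2\le\psi^{2-q}\tau^q$ for $\tau\ge0$. This gives

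$$V_\gamma(a)\ge ct-Ct^2-C_q\gamma t^q .$$

The choice $t=\gamma^{-2/q}$ yields $V_\gamma(a)\ge\frac c2\gamma^{-2/q}$ for large $\gamma$. Since $q$ is arbitrary and $u^*=0$, the claim follows from (4.2).

(iii) For fixed $u$, the map $a\mapsto A^{-1}u\in H_0^1$ is continuous. Hence $V_\gamma$ is a supremum of continuous functions of $a$, and the sets

$$\mathcal K_j=\{a\in X_\omega^+:\ V_\gamma(a)\le j\rho(\gamma)\text{ for all }\gamma\ge j\},\qquad j\in\mathbb N,$$

are closed. Choose $z\in C_c^\infty(\Omega)$ with $(y_d,z)>0$. If $a$ is smooth and $t>0$ is small, then $(tz,tAz)$ is feasible for (P) and has smaller cost than $(0,0)$. Thus

$$u^*(a)\neq0\quad\text{and}\quad\inf_\gamma V_\gamma(a)>0\qquad\text{for smooth }a.\tag{4.3}$$

So $\mathcal K_j$ contains no smooth coefficient and is nowhere dense. By (4.2), the assertion holds on $\mathcal R\setminus\bigcup_j\mathcal K_j$.

(iv) The first claim is contained in (4.3). Let $a\in\mathcal R$, and let smooth $a_j$ converge to $a$ in $X_\omega$. Weak accumulation points of $(y^*(a_j),u^*(a_j))$ are feasible for the coefficient $a$, and hence zero. By (4.1), $u^*(a_j)\to0$ in $L^2$. Since $a\in\mathcal R$ can be taken arbitrarily close to $a_0$, a diagonal choice completes the proof. $\square$

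## 5. The Laplacian on a domain with a non-Dini normal

We now let $a\equiv1$ and turn to the second regularity assumption of Proposition 2.1. Let $\omega$ be a non-Dini modulus. Replacing it by $\min(\omega,1)$, we may assume $\omega\le1$. Let $(t_j)_{j\ge1}$ enumerate the rationals in $[-2,2]$, and set

$$\kappa(t)=\int_0^{|t|}\omega(\tau)\,d\tau,\qquad\eta(t)=\frac1{10}\sum_{j\ge1}2^{-j}\kappa(t-t_j),$$

$$\Theta(x)=1+\eta(x_1)-|x|^2,\qquad\Omega=\{x\in\mathbb R^d:\Theta(x)>0\}.\tag{5.1}$$

The function $\eta$ is convex, $0\le\eta(t)\le(|t|+2)/10$, $|\eta'|\le1/10$, and $\eta'$ has modulus $\omega$. In particular $x\cdot\nabla\Theta(x)<0$ for $|x|\ge1$. Thus $\Omega$ is a star-shaped $C^1$ domain with $B_1\subset\Omega\subset B_2$, and its outer normal $\nu$ has modulus $C\omega$.

Let $w\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $-\Delta w=2d$. By convexity $-\Delta\Theta\le2d$, so the maximum principle gives

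$$w\ge\Theta\quad\text{in }\bar\Omega.\tag{5.2}$$

**LEMMA 5.1.** *For all $z$ in a dense subset of $\partial\Omega$ one has $w(z-t\nu(z))/t\to\infty$ as $t\downarrow0$.*

*Proof.* The points $z\in\partial\Omega$ that lie off the $x_1$-axis and satisfy $z_1=t_j$ for some $j$ are dense. Fix such a point, and let $L\le\eta$ be the affine function tangent to $\eta$ at $t_j$. Then $B=\{|x|^2<1+L(x_1)\}$ is a ball centered on the $x_1$-axis, contained in $\Omega$, and tangent to $\partial\Omega$ at $z$. Each summand of $\eta$ lies above its own tangent at $t_j$. Hence, by (5.2),

$$w(x)\ge\eta(x_1)-L(x_1)\ge\tfrac1{10}2^{-j}\kappa(x_1-z_1)\qquad\text{on }\partial B.$$

As $w$ is superharmonic, Poisson's formula and Fatou's lemma give

$$\liminf_{t\downarrow0}\frac{w(z-t\nu(z))}t\ge c\int_{\partial B}\frac{\kappa(x_1-z_1)}{|x-z|^d}\,dS(x)$$

with some $c>0$. The normal $\nu(z)$ is not parallel to the $x_1$-axis. So $|x_1-z_1|\ge c'|x-z|$, with $c'>0$, on a sector of $\partial B$ with vertex $z$. The integral is therefore at least a positive multiple of $\int_0^{\tau_0}\kappa(c'\tau)\tau^{-2}d\tau$ for some $\tau_0>0$. This is infinite, because $\kappa(\tau)\ge\tau\omega(\tau)/2$ by concavity. $\square$

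We shall use the following case of the boundary Harnack inequality [12, Theorem 1.2]. For $r>d$ there are $c_0,L_0>0$ with this property. Let $D$ be the epigraph of a function that vanishes at the origin and has Lipschitz constant less than $L_0$. Let $v_1$ and $v_2>0$ be weak solutions of $\Delta v_i=f_i$ in $D\cap B_1$ that vanish on $\partial D\cap B_1$, where $|f_i|_{L^r}\le c_0$, $|v_1|_{L^2}\le1$, and $v_2(0,\dots,0,\frac12)\ge1$. Then $v_1/v_2$ is Hölder continuous on $\bar D\cap B_{1/2}$.

**THEOREM 5.1.** *Let $d\ge2$, let $\Omega$ be given by* (5.1) *for a non-Dini modulus, and let $A=-\Delta$.*

(i) *If $u\in L^r(\Omega)$, $r>d$, and $y=A^{-1}u$ has a bounded gradient, then $y\in C^1(\bar\Omega)$, $\nabla y=0$ on $\partial\Omega$, and $\int_\Omega u=0$.*

(ii) *If $\psi>4\varphi$ and $y_d\ge2\varphi$ a.e., then the gradient constraint is nowhere active at $y^*$, and* (P) *does not admit multipliers.*

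*Proof.* (i) Fix $z\in\partial\Omega$, and map $B_\tau(z)$ onto $B_1$ by a similarity that sends the direction $-\nu(z)$ to the last coordinate direction. For small $\tau$ the boundary becomes a graph with Lipschitz constant less than $L_0$. By (5.2), $w(z-\tau\nu(z)/2)\ge c\tau$. Dividing the transformed $w$ by this value gives a function $v_2$ with $|\Delta v_2|\le C\tau$. For $v_1$ we take a small multiple of the transformed $y$. The boundary Harnack inequality then applies, and shows that $y/w$ extends continuously to $\bar\Omega$.

Since $|y|\le C\operatorname{dist}(\cdot,\partial\Omega)$, Lemma 5.1 implies that $y/w$ vanishes on a dense subset of $\partial\Omega$, and hence on all of it. Consequently

$$\varepsilon(t):=\sup_{\{0<w<t\}}|y|/w\to0\qquad\text{as }t\downarrow0 .$$

Test the equations for $w$ and $y$ with their truncations at the levels $t$ and $\pm t\varepsilon(t)$, respectively. This gives

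$$\int_{\{w<t\}}|\nabla w|^2\le2d|\Omega|\,t,\qquad\int_{\{w<t\}}|\nabla y|^2\le t\,\varepsilon(t)\,|u|_{L^1}.$$

For $v\in C_c^\infty(\mathbb R^d)$ the function $v\min(w/t,1)$ belongs to $H_0^1(\Omega)$. Therefore

$$\int_\Omega(uv-\nabla y\cdot\nabla v)\min(w/t,1)=\frac1t\int_{\{w<t\}}v\,\nabla y\cdot\nabla w=O\big(\varepsilon(t)^{1/2}\big).$$

Letting $t\downarrow0$ shows that the extensions by zero satisfy $-\Delta y=u$ in all of $\mathbb R^d$. Choosing $v=1$ near $\bar\Omega$ gives $\int_\Omega u=0$. Having compact support, $y$ is the Newtonian potential of $u$, so $y\in C^1(\mathbb R^d)$. As $y$ vanishes outside $\Omega$, its gradient vanishes on $\partial\Omega$.

(ii) By the potential representation and $\operatorname{diam}\Omega\le4$,

$$|\nabla y^*|\le\frac{\varphi}{|S^{d-1}|}\int_{B_4}|x|^{1-d}dx=4\varphi<\psi .$$

So the active set is empty. Comparison with $\varphi(4-|x|^2)/(2d)$ gives $y^*\le\varphi$. If (OS) held, then (2.1) and the maximum principle would yield $p>0$ a.e. The relation $\mu u^*=\varphi|\mu|$ implies $\mu\le0$ wherever $u^*\le0$. Hence $\alpha u^*+\mu=p$ forces $u^*>0$ a.e., which contradicts (i). $\square$

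## Appendix A. Auxiliary result

The following standard interpolation argument reduces measure data in Theorem 3.1 to Sobolev data.

**PROPOSITION A.1.** *If $F\in L^\infty_{\rm loc}(U)^d$ and $\operatorname{div}F$ is a Radon measure, then $\operatorname{div}F\in H^{-\sigma}_{\rm loc}(U)$ for every $\sigma>\frac12$.*

*Proof.* After multiplying $F$ by a cutoff function, we may assume that $F$ is bounded and compactly supported, and that $f=\operatorname{div}F$ is a finite measure on $\mathbb R^d$. Let $G_t$ be the Gaussian with Fourier transform $e^{-t^2|\xi|^2}$. Then $|f*G_t|_{L^1}\le C$ and $|f*G_t|_{L^\infty}\le|F|_{L^\infty}|\nabla G_t|_{L^1}\le C/t$. Hence $|f*G_t|_{L^2}^2\le C/t$, and Plancherel's theorem gives $\int_{|\xi|\le2^k}|\hat f|^2\le C2^k$ for all $k\ge0$. Summing over dyadic shells with the weights $2^{-2\sigma k}$ proves the claim. $\square$
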